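# Minimal controllability problem with forbidden equations for descriptor systems with shared parameters of bounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Terasaki and Sato determined the least number of inputs that make a descriptor system structurally controllable when some equations cannot be actuated, assuming that all nonzero entries are independent. We allow known constants and shared parameters. The system is regular, its matrices are affine in the parameters with arbitrary rational coefficients, and all but at most $r$ parameters have coefficient rank at most $r$. First, we characterize feasibility. Second, we determine the optimal value. Our main result is that, for every fixed $r$, feasibility, the optimal value and an optimal integer input matrix can be computed in deterministic polynomial time. The degree of the polynomial depends on $r$, and we obtain no explicit bound on it.

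## I. INTRODUCTION

Structural controllability [1] makes it possible to place actuators in a large network without knowing the values of its parameters. We study the descriptor system

$$F(\theta)\dot x(t)=A(\theta)x(t)+Bu(t),\tag{1}$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $\theta$ is a vector of unknown parameters, and $F(\theta)$ may be singular. The minimal controllability problem called MCP0 asks for a matrix $B$ with as few columns as possible that makes (1) structurally controllable.

MCP0 was solved by maximum matching in [2] for $F=I_n$, and in [3] for descriptor systems. Terasaki and Sato [4] added a set $\mathcal F$ of *forbidden equations*, which no input may enter. They gave a feasibility condition, a polynomial-time algorithm and the optimal value

$$n_D=\max\{n-m^*,1\}.\tag{2}$$

Here $m^*$ is the largest size of a matching in the bipartite graph of $A$ that covers $\mathcal F$.

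These results treat every nonzero entry as an independent parameter, a restriction pointed out in [4] itself. Physical models violate it in two ways.

- Conservation laws and calibrated components produce known constants.
- A coupling element, or a group of identical components, puts one parameter into several equations.

In either case (2) can be wrong. We therefore let

$$F(\theta)=F_0+\sum_j\theta_jF_j,\qquad A(\theta)=A_0+\sum_j\theta_jA_j,\tag{3}$$

with arbitrary rational $n\times n$ coefficient matrices, and assume that

$$\operatorname{rank}[F_j\mid A_j]\le r\quad\text{for all but at most $r$ indices }j\ge1.\tag{4}$$

The model of [4] satisfies (4) with $r=1$. Undirected networks with any mixture of known and unknown weights satisfy it with $r=2$. It also holds whenever each parameter occurs in at most $r$ equations.

Earlier work on dependent entries mostly concerns parameters of rank one. Criteria for $F=I_n$ are given in [5], [6]. Murota [7] tests descriptor systems whose constants are dimensionally consistent and whose parameters occur once each. Input selection for a special class with fixed and free entries is studied in [8]. Zhang and Zhou [9] give a polynomial-time test for state-space networks with rank-one parameters, which extends to some further situations. Symmetric zero patterns are treated in [10]. For general coefficients of higher rank, the available criteria have exponential complexity, as noted recently in [11]. Substituting random parameter values gives a randomized method, so the question is whether MCP0 can be solved efficiently and deterministically.

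Our contributions, for regular systems satisfying (3) and (4), are the following.

- We give a necessary and sufficient condition for feasibility (Theorem 1). It also corrects the condition of [4], which is not necessary as stated there.
- We determine the optimal value (Theorem 2). It is the largest geometric multiplicity of an eigenvalue, as was known for numerical systems with $F=I_n$ [12]. We express it by ranks at fixed eigenvalues and by matrices with only $r$ rows.
- For every fixed $r$, we solve the problem in deterministic polynomial time (Theorem 4). This is the main result. It needs no assumption on the constants, the network topology or the index of the system.

A direct rank test does not exploit (4), because a controllability matrix or a resultant repeats each parameter an unbounded number of times. We instead treat one parameter at a time as the spectral variable. This leaves identities of bounded size, which we decide by local search.

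Section II collects algebraic tools, and Section III states the problem. Section IV contains the analysis and the algorithms. Section V concludes.

## II. BASIC CONCEPTS OF ALGEBRA AND COMBINATORICS

We use the following standard facts.

**Minors.** For a matrix over $L[t]$, where $L$ is a field, the gcd of the minors of a given order is unchanged by unimodular row and column operations. By Gauss's lemma, a gcd in $L[y_1,\dots,y_k,t]$ is also a gcd in $L(y_1,\dots,y_k)[t]$.

**Dimension.** If $\mathfrak q\subsetneq\mathfrak p$ are prime ideals of $\mathcal R=\mathbb Q[y_1,\dots,y_k]$, then $\mathcal R/\mathfrak q$ has larger transcendence degree over $\mathbb Q$ than $\mathcal R/\mathfrak p$.

**Ramsey's theorem.** Fix $h$, $N$ and a number of colors. In any coloring of the $h$-subsets of a sufficiently large finite set, some $N$-subset has all its $h$-subsets of one color.

**Dickson's lemma.** Every subset of $\mathbb N^2$ has finitely many minimal elements in the componentwise order.

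**Computation.** For densely represented polynomials over $\mathbb Q$ in a bounded number of variables, determinants, adjugates, divisibility and irreducible factorization [13] can be computed in deterministic polynomial time. Time always means bit complexity.

## III. PROBLEM SETTINGS

Rename as $\lambda$ the at most $r$ parameters whose rank in (4) exceeds $r$, and absorb their terms into $F_0$ and $A_0$. Let $\theta=(\theta_1,\dots,\theta_p)$ be the remaining parameters, and put $K_0=\mathbb Q(\lambda)$. Rank factorizations of the matrices $[F_j\mid A_j]$ give

$$P(s):=A-sF=P_0(s)+\sum_{j=1}^p\theta_jU_jV_j(s),\tag{5}$$

with $U_j\in\mathbb Q^{n\times r}$ and $V_j\in\mathbb Q[s]^{r\times n}$. As in [4], the system is assumed to be regular, that is, $\Delta:=\det P(s)$ is not the zero polynomial.

We use the controllability notion of [4], namely R-controllability:

$$\operatorname{rank}[P(z)\mid B]=n\quad\text{for all }z\in\mathbb C.\tag{6}$$

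System (1) is *structurally controllable* if (6) holds for all real $(\lambda,\theta)$ outside a proper algebraic set. Given $\mathcal F\subseteq\{1,\dots,n\}$, the problem is

$$\begin{cases}\underset{B\in\mathbb R^{n\times m}}{\text{minimize}}& m\\ \text{subject to}&\text{(1) is structurally controllable,}\\ &\text{the rows of $B$ indexed by $\mathcal F$ are zero.}\end{cases}\tag{7}$$

We allow $m=0$, and then write $B=\emptyset$. Let $B_{\mathcal F}$ consist of the columns of $I_n$ indexed outside $\mathcal F$. The second constraint says that $B=B_{\mathcal F}C$ for some $C$.

As a running example, take two identical branches fed through an algebraic equation:

$$F=\begin{bmatrix}0&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad A=\begin{bmatrix}-\theta_2&0&0\\1&-\theta_1&0\\1&0&-\theta_1\end{bmatrix}.\tag{8}$$

We take $r=2$, so that $K_0=\mathbb Q$.

## IV. ANALYSIS AND ALGORITHM

Let $\Omega$ be an algebraic closure of $\mathbb R(\lambda,\theta)$. The *eigenvalues* are the roots of $\Delta$ in $\Omega$. Define

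$$\mu(B)=\max_{z\in\Omega}\bigl(n-\operatorname{rank}[P(z)\mid B]\bigr),$$

where ranks are taken over $\Omega$.

**Lemma 1.** System (1) is structurally controllable if and only if $\mu(B)=0$.

*Proof.* We have $\mu(B)=0$ exactly when the maximal minors of $[P\mid B]$ are coprime in $\mathbb R(\lambda,\theta)[s]$.

If they are coprime, clear denominators in a Bézout identity. This expresses a nonzero polynomial in $(\lambda,\theta)$ as a polynomial combination of the minors, and (6) holds wherever that polynomial is nonzero.

Otherwise the minors have a common factor in $\mathbb R[\lambda,\theta,s]$ of positive degree in $s$. Then (6) fails wherever its leading coefficient is nonzero. $\square$

Call an eigenvalue *fixed* if it is algebraic over $K_0$, and *moving* otherwise. A similar distinction is used in [9]. Restricting the maximum in $\mu(B)$ to each kind defines $\mu_{\rm fix}(B)$ and $\mu_{\rm mov}(B)$, an empty maximum being zero. Thus

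$$\mu(B)=\max\{\mu_{\rm fix}(B),\mu_{\rm mov}(B)\}.$$

Let $B$ be rational and put $L=K_0(s,\theta)$. For $1\le j\le p$ and $1\le\ell\le\min\{n,r\}$, let $\chi^B_{j,\ell}\in L[t]$ be the gcd of the minors of order $r-\ell+1$ of

$$\bigl[\,I_r+tV_jP^{-1}U_j\ \big|\ V_jP^{-1}B\,\bigr].\tag{9}$$

One of these minors has constant term 1, so we may normalize by $\chi^B_{j,\ell}(0)=1$.

**Lemma 2.** Let $B$ be rational and $1\le\ell\le n$. Then $\mu_{\rm mov}(B)\ge\ell$ if and only if $\ell\le r$ and $\partial_s\chi^B_{j,\ell}\ne0$ for some $j$.

*Proof.* Let $d\in K_0[s,\theta]$ be the gcd of the minors of order $n-\ell+1$ of $[P\mid B]$. It is nonzero by regularity. By Gauss's lemma, its roots in $\Omega$ are exactly the points where the rank is at most $n-\ell$. An irreducible factor of $d$ that involves $s$ has fixed roots if it lies in $K_0[s]$, and moving roots otherwise. Hence $\mu_{\rm mov}(B)\ge\ell$ exactly when some irreducible factor of $d$ involves both $s$ and $\theta$.

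Let $e_j$ be the $j$th unit vector, and set

$$\rho_j=\frac{d(s,\theta+te_j)}{d(s,\theta)}.$$

If no irreducible factor involves both $s$ and $\theta$, then $d=d_1(s)d_2(\theta)$, and no $\rho_j$ depends on $s$. Conversely, let an irreducible factor $f$ involve $s$ and $\theta_j$. Each irreducible factor of $d(s,\theta+te_j)$ either involves $t$ or is free of $\theta_j$, so none is associated to $f$. Thus $f$ remains in the reduced denominator of $\rho_j$, and $\partial_s\rho_j\ne0$.

It remains to identify $\rho_j$. The substitution $\theta\mapsto\theta+te_j$ is an automorphism of $K_0[s,\theta,t]$. Therefore $\rho_j$ is the normalized gcd in $L[t]$ of the minors of order $n-\ell+1$ of $[P+tU_jV_j\mid B]$. Consider

$$\begin{bmatrix}P&-tU_j&B\\V_j&I_r&0\end{bmatrix}$$

over $L[t]$. Pivoting on $I_r$ makes it equivalent to the direct sum of $I_r$ and $[P+tU_jV_j\mid B]$. Pivoting on $P$, which is invertible over $L$, makes it equivalent to the direct sum of $I_n$ and (9). Comparing minors of order $n+r-\ell+1$ gives $\rho_j=\chi^B_{j,\ell}$ if $\ell\le r$, and $\rho_j=1$ if $\ell>r$. $\square$

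### A. Existence of a solution to Problem (7)

We first compress the admissible inputs, using the rank-preserving matrices of Gabizon and Raz [14].

**Lemma 3.** Suppose that $\mu(B_{\mathcal F})=0$. Let $C(\beta)$ be the $(n-|\mathcal F|)\times\mu(\emptyset)$ matrix with $(j,k)$ entry $\beta^{jk}$. Then $\mu(B_{\mathcal F}C(\beta))=0$ for all but at most $n^4$ real numbers $\beta$.

*Proof.* Let $z$ be an eigenvalue. Let the $g$ rows of $Y$ form a basis of the left kernel of $P(z)$, so $g\le\mu(\emptyset)$. By assumption $YB_{\mathcal F}$ has rank $g$. We need $YB_{\mathcal F}C(\beta)$ to have rank $g$ as well.

Choose the basis so that the last nonzero entries of the rows of $YB_{\mathcal F}$ are in positions $j_1<\dots<j_g$. The $(a,k)$ entry of $YB_{\mathcal F}C(\beta)$ then has degree $j_ak$ in $\beta$. In the determinant of the first $g$ columns, the rearrangement inequality shows that only the diagonal term attains the degree $\sum_k kj_k\le n^3$. This determinant is therefore nonzero and has at most $n^3$ roots. There are at most $n$ eigenvalues. $\square$

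**Theorem 1.** For a regular system satisfying (3) and (4), Problem (7) has a solution if and only if both of the following hold.

a) $\partial_s\chi^{B_{\mathcal F}}_{j,1}=0$ for $j=1,\dots,p$.

b) At every fixed eigenvalue $z$, the rows of $P(z)$ indexed by $\mathcal F$ are linearly independent over $\Omega$.

*Proof.* For $B=B_{\mathcal F}C$ we have $\mu(B)\ge\mu(B_{\mathcal F})$. By Lemmas 1 and 3, the problem is thus feasible exactly when $\mu(B_{\mathcal F})=0$. By Lemma 2, condition a) says that $\mu_{\rm mov}(B_{\mathcal F})=0$. Condition b) says that $\mu_{\rm fix}(B_{\mathcal F})=0$. $\square$

System (8) has the single eigenvalue $-\theta_1$, at which rows 2 and 3 of $P$ both equal $(1,0,0)$. The problem is therefore feasible for $\mathcal F=\{3\}$ and infeasible for $\mathcal F=\{2,3\}$.

Now make all nonzero entries of (8) independent, and keep $\mathcal F=\{2,3\}$. The forbidden rows become

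$$\begin{bmatrix}a_{21}&a_{22}-zf_{22}&0\\a_{31}&0&a_{33}-zf_{33}\end{bmatrix}.$$

They are independent for every $z$, so the problem is feasible. However, condition a) of [4, Theorem 1] fails. It requires an allowed equation in every maximal consistent Dulmage–Mendelsohn s-component, and here each such component contains only equation 2 or only equation 3. The input reaches them through equation 1, whose component has no s-arc. The reachability criterion in [4, Corollary 1] is not affected.

### B. Optimal value of Problem (7)

**Theorem 2.** For a regular system satisfying (3) and (4), suppose that Problem (7) is feasible. Its optimal value is

$$n_D=\mu(\emptyset)=\max\Bigl\{\max_{z\text{ fixed}}\bigl(n-\operatorname{rank}P(z)\bigr),\ \ell^*\Bigr\}.\tag{10}$$

Here $\ell^*$ is the largest $\ell\le\min\{n,r\}$ such that $\partial_s\chi^\emptyset_{j,\ell}\ne0$ for some $j$, and $\ell^*=0$ if there is none.

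*Proof.* Appending $m$ columns raises a rank by at most $m$, so every feasible $B$ has $m\ge\mu(\emptyset)$. Lemma 3 attains this bound, and Lemma 2 gives $\mu_{\rm mov}(\emptyset)=\ell^*$. $\square$

In [4], the nonzero entries of $B$ are themselves independent parameters. This changes neither theorem. The necessity arguments use only rank inequalities, and the determinants in Lemma 3 stay nonzero if $C(\beta)$ is replaced by a matrix of indeterminates.

If the entries of $F$ and $A$ are independent, every nonzero coefficient of $\Delta$ as a polynomial in $\theta$ has the form $\pm s^k$. Then only $0$ can be a fixed eigenvalue, and $\ell^*\le1$. Moreover, $\operatorname{rank}A=m^*$ in feasible instances, because augmenting a matching keeps its rows covered. Thus (10) reduces to (2) whenever there is an eigenvalue. If there is none, (6) holds without inputs.

For (8), take $V_1$ to be the last two rows of $I_3$, and $U_1=-V_1^\top$. Then $V_1P^{-1}U_1=I_2/(s+\theta_1)$, and

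$$\chi^\emptyset_{1,2}=1+\frac{t}{s+\theta_1}.$$

Hence $n_D=2$ for $\mathcal F=\{3\}$, whereas (2) gives 1.

The gap can be arbitrarily large even for $r=1$. Consider $\dot x_0=-x_0$ and $\dot x_j=-x_j+\theta_jx_0$ for $1\le j\le k$, with $\mathcal F=\emptyset$. The fixed eigenvalue $-1$ gives $n_D=k$, while (2) again gives 1.

### C. Algorithm for identities of bounded size

Theorems 1 and 2 involve rational functions of $p$ variables, which can have exponentially many terms. We now show how to test such functions for zero without expanding them.

In this subsection, $K$ is a field of characteristic zero, and $U_j\in K^{n\times r}$, $V_j\in K^{r\times n}$ are arbitrary for $0\le j\le p$. For $M_0\in K^{n\times n}$, put

$$M(\theta)=M_0+\sum_{j=1}^p\theta_jU_jV_j,\qquad G_{jk}(\theta)=V_jM(\theta)^{-1}U_k,\tag{11}$$

assuming $\det M\not\equiv0$. For a fixed integer polynomial $\phi$ in $r^2$ variables, we consider the problem

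$$\text{decide whether }\phi(G_{00}(\theta))\equiv0.\tag{12}$$

Differentiating the inverse gives

$$\partial G_{jl}/\partial\theta_k=-G_{jk}G_{kl}.\tag{13}$$

Let $t$ be supported on $J\subseteq\{1,\dots,p\}$, and let $D=\operatorname{diag}(t_jI_r)_{j\in J}$. Writing index sets as subscripts for block submatrices, the Woodbury formula gives

$$G_{jl}(\theta+t)=G_{jl}(\theta)-G_{jJ}(\theta)\,D\bigl(I+G_{JJ}(\theta)D\bigr)^{-1}G_{Jl}(\theta).\tag{14}$$

The *level* of an integer polynomial is the larger of its degree and the sum of the absolute values of its coefficients. A *test* is an integer polynomial in the entries of the blocks $G_{jk}$, $0\le j,k\le p$. For fixed $r$ and $c$, the number of tests of level at most $c$ is polynomial in $p$.

Let $K^T$ denote the subspace of $K^p$ of vectors supported on $T$. Call a point $a$ with $\det M(a)\ne0$ *$c$-stable* if every test of level at most $c$ that vanishes at $a$ vanishes identically on $a+K^T$ for all $T$ with $|T|\le c$.

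**Theorem 3.** For all positive integers $r$ and $c_0$, there is $c\ge c_0$ with the following property. For every field of characteristic zero, all data (11) and every $c$-stable point $a$, each test of level at most $c_0$ that vanishes at $a$ vanishes identically.

Several ingredients have precedents. Improving a substitution locally while tracking auxiliary quantities is Geelen's method [15]. Passing to a function divisible by all its variables is used by Shpilka and Volkovich [16]. Step 3 below follows the well-quasi-ordering method for ideals invariant under increasing maps; see [17]. The count in Step 5 is a rank concentration argument in the sense of [18], [19]. For rank-one parameters, related uses of generic shifts appear in [20].

*Proof.* Suppose that there is a counterexample for every $c\ge c_0$. In each one, translate $\theta$ so that $a=0$.

*Step 1: Nested supports.* In the counterexample for $c$, call a set $T$ *$i$-bad* if some test of level at most $i$ vanishes at $0$ but not identically on $K^T$. The set $\{1,\dots,p\}$ is $c_0$-bad, and every $i$-bad set is $(i+1)$-bad. We can therefore choose

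$$T_{c_0}\supseteq T_{c_0+1}\supseteq\dots\supseteq T_c,$$

where $T_i$ is an inclusion-minimal $i$-bad set. Stability gives $|T_c|>c$.

*Step 2: A limit ideal.* For positive integers $j,k$, let $X_{jk}$ be an $r\times r$ block of indeterminates. Let $\mathcal R_h$ be the polynomial ring over $\mathbb Q$ in the entries of the blocks with $j,k\le h$, and let $\mathcal R=\bigcup_h\mathcal R_h$. A polynomial $\psi\in\mathcal R_h$ can be evaluated at $G_{JJ}$ for any $h$-set $J$, listed in increasing order.

Enumerate the countably many pairs $(\psi,h)$ with $\psi\in\mathcal R_h$. For each $N$, repeated use of Ramsey's theorem gives a counterexample with $c\ge N$ and a set $H\subseteq T_c$ of size $N$ with the following property. For each of the first $N$ pairs, the truth of $\psi(G_{JJ}(0))=0$ is the same for all $h$-subsets $J$ of $H$.

Let $J_h$ consist of the $h$ smallest elements of $H$. By a diagonal argument, pass to a subsequence of the integers $N$ along which the truth of $\psi(G_{J_hJ_h}(0))=0$ is eventually constant for every pair $(\psi,h)$. The polynomials for which it is eventually true form a prime ideal $\mathfrak p$ of $\mathcal R$, since each evaluation is a homomorphism into a field. Put $\mathfrak p_h=\mathfrak p\cap\mathcal R_h$. Two properties follow.

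(i) Let $\sigma$ be a strictly increasing map of the positive integers, acting by $X_{jk}\mapsto X_{\sigma(j)\sigma(k)}$. Then $\psi\in\mathfrak p$ if and only if $\sigma\psi\in\mathfrak p$. This follows from the choice of $H$.

(ii) For $k\le h$, the derivation $\delta_k$ of $\mathcal R_h$ defined by $\delta_kX_{jl}=-X_{jk}X_{kl}$ maps $\mathfrak p_h$ into itself. Indeed, a nonzero integer multiple of $\psi\in\mathfrak p_h$ eventually gives a test of level at most $c$ that vanishes at $0$. By stability it vanishes on every coordinate axis. Its partial derivatives thus vanish at $0$, and (13) gives $\delta_k\psi\in\mathfrak p_h$.

*Step 3: Relations of bounded level.* Order the variables of $\mathcal R$ lexicographically by $(\max\{j,k\},j,k)$, and then by their position inside $X_{jk}$. Increasing maps preserve this order, and the variables of $\mathcal R_h$ form an initial segment.

Call a variable $y$ *dependent* if it is algebraic over the earlier variables modulo $\mathfrak p$. Equivalently, it has a *witness*: an integer polynomial in $\mathfrak p$ that involves only $y$ and earlier variables, has positive degree in $y$, and has leading coefficient in $y$ outside $\mathfrak p$. By (i), $\sigma$ takes a witness for $y$ to a witness for $\sigma y$ of the same level.

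Divide the variables into finitely many classes according to their position inside the block and the sign of $j-k$. Assign to each variable the pair $(\min\{j,k\},|j-k|)$. Within a class, $y'=\sigma y$ for some $\sigma$ whenever the pair of $y'$ is componentwise at least that of $y$. By Dickson's lemma, all dependent variables are images of finitely many dependent variables. Hence there is $i\ge c_0$ such that every dependent variable has a witness of level at most $i$.

Fix this $i$, and then fix $h$ so large that

$$2^h>(1+r^2h^2)^i.\tag{15}$$

*Step 4: Releasing the other parameters of $T_i$.* Consider the counterexamples in our subsequence with $N\ge\max\{i,h\}$. In each of them, put $J=J_h\subseteq T_c\subseteq T_i$. Let $\theta'$ have independent indeterminates in the positions $T_i\setminus J$ and zeros elsewhere. Put $G'=G_{JJ}(\theta')$, a matrix over $K(\theta')$.

Pass to a further subsequence along which the truth of $\psi(G')=0$ is eventually constant for every $\psi\in\mathcal R_h$. The polynomials that eventually vanish form a prime ideal $\mathfrak q$ of $\mathcal R_h$. Setting $\theta'=0$ shows that $\mathfrak q\subseteq\mathfrak p_h$.

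By minimality of $T_i$, the set $T_i\setminus J$ is not $i$-bad. Hence every integer polynomial in $\mathfrak p_h$ of level at most $i$ belongs to $\mathfrak q$. In particular, $\mathfrak q$ contains a witness for every dependent variable of $\mathcal R_h$. The leading coefficient of this witness is outside $\mathfrak p$, and so outside $\mathfrak q$.

Every dependent variable of $\mathcal R_h$ is therefore algebraic over the earlier variables modulo $\mathfrak q$ as well. The transcendence degree of $\mathcal R_h/\mathfrak q$ is thus at most the number of nondependent variables of $\mathcal R_h$, which is the transcendence degree of $\mathcal R_h/\mathfrak p_h$. Consequently,

$$\mathfrak q=\mathfrak p_h.\tag{16}$$

*Step 5: A dimension count.* For an $rh\times rh$ matrix $X$ over a field $\Lambda$, put

$$D=\operatorname{diag}(t_1I_r,\dots,t_hI_r),\qquad W=D(I+XD)^{-1}.$$

Let $\mathcal V(X)\subseteq\Lambda[[t_1,\dots,t_h]]$ be the $\Lambda$-span of the products of at most $i$ entries of $W$, including the empty product. Then

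$$\dim\mathcal V(X)\le(1+r^2h^2)^i.\tag{17}$$

Call $X$ *degenerate* if $\mathcal V(X)$ contains a nonzero series divisible by $t_1\cdots t_h$.

Every $G'$ is degenerate. To see this, take a test that makes $T_i$ $i$-bad, and evaluate it at $\theta'+t$, with $t_1,\dots,t_h$ placed in the positions $J$. The result is nonzero, and it lies in $\mathcal V(G')$ by (14). It vanishes when any $t_k$ is set to zero, because no proper subset of $T_i$ is $i$-bad.

Degeneracy depends only on which members of a finite subset of $\mathcal R_h$ vanish at $X$. Indeed, multiply the spanning products by the unit $\det(I+XD)^i$. They become polynomials in $t$ whose coefficients are integer polynomials in $X$. Form their coefficient matrix, with one column for each monomial in $t$. Then $X$ is degenerate exactly when deleting the columns of the monomials divisible by $t_1\cdots t_h$ lowers the rank. This is determined by the vanishing of minors.

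Now let $\Lambda$ be the fraction field of $\mathcal R_h/\mathfrak p_h$, and let $X$ be the matrix of the residue classes of the variables. By (16), the same minors vanish at $X$ and at $G'$ for large $N$. Hence $X$ is degenerate.

By (ii), each $\delta_k$ induces a derivation of $\Lambda$, with $\delta_kX=-XE_kX$, where $E_k$ is the projection onto the $k$th block. Extend it coefficientwise to power series, and put $\nabla_k=\partial/\partial t_k-\delta_k$. From $W=(D^{-1}+X)^{-1}$ we obtain

$$\frac{\partial W}{\partial t_k}=(I-WX)E_k(I-XW),\qquad\delta_kW=WXE_kXW.$$

The quadratic terms cancel, leaving

$$\nabla_kW=E_k-WXE_k-E_kXW.$$

This is affine in $W$. Since $\nabla_k$ is a derivation that maps $\Lambda$ into itself, it maps $\mathcal V(X)$ into itself.

Order the monomials in $t$ by total degree and then lexicographically. Suppose that $f\in\mathcal V(X)$ has lowest monomial $t^\alpha$, with $\alpha_k>0$. In characteristic zero, $\partial f/\partial t_k$ has lowest monomial $t^\alpha/t_k$. All monomials of $\delta_kf$ have degree at least $|\alpha|$. Hence $\nabla_kf$ has lowest monomial $t^\alpha/t_k$.

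The set of lowest monomials of nonzero elements of $\mathcal V(X)$ is therefore closed under taking divisors. By degeneracy it contains a multiple of $t_1\cdots t_h$, so it has at least $2^h$ members. Series with distinct lowest monomials are linearly independent. Thus $\dim\mathcal V(X)\ge2^h$, contradicting (15) and (17). $\square$

Let $c$ be the constant of Theorem 3, with $c_0$ at least the level of $\phi$. Let $N_c$ be the number of tests of level at most $c$, and put $\Gamma=\{0,1,\dots,cn(N_c+1)\}$.

**Algorithm 1** (Problem (12))

1. Start from a given integer point $a$ with $\det M(a)\ne0$.
2. Examine all points obtained from $a$ by replacing at most $c$ coordinates with values in $\Gamma$.
3. If one of them has $\det M\ne0$ and more nonvanishing tests of level at most $c$ than $a$, replace $a$ by that point and return to Step 2.
4. If $\phi(G_{00}(a))\ne0$, output $a$. Otherwise report that $\phi(G_{00})\equiv0$.

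We need this algorithm over $K=K_0(s)$ and $K=K_0[s]/(\pi)$, where $\pi\in\mathbb Q[\lambda,s]$ is irreducible and involves $s$. In both cases the entries of $M_0$, $U_j$ and $V_j$ are given as polynomials in $\mathbb Q[\lambda,s]$.

**Lemma 4.** For fixed $r$ and $\phi$, Algorithm 1 solves Problem (12) over these fields in deterministic polynomial time.

*Proof.* Multiplying a test of level at most $c$ by $(\det M)^c$ gives a polynomial in $\theta$ of degree at most $cn$.

Suppose that $a$ is not $c$-stable, as shown by a test $\psi$ and a set $T$. Multiply together $\det M$ and the polynomials associated with $\psi$ and with all tests of level at most $c$ that are nonzero at $a$. The product is a nonzero polynomial on $a+K^T$ of degree less than $|\Gamma|$. It is therefore nonzero at a point examined in Step 2, and Step 3 finds an improvement. After at most $N_c$ improvements the point is $c$-stable, and Theorem 3 justifies Step 4.

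Each round examines polynomially many points. Every coordinate either keeps its initial value or lies in $\Gamma$. The tests are evaluated from $\det M(a)$ and the matrices $V_j\operatorname{adj}(M(a))U_k$, all computed in $\mathbb Q[\lambda,s]$. Over $K_0[s]/(\pi)$, a zero test is a test of divisibility by $\pi$. These operations take polynomial time. $\square$

We also need generic ranks. For $r=1$, computing them is the matrix completion problem solved in [15], [21].

**Lemma 5.** Fix $r$, and let $M(\theta)=M_0+\sum_j\theta_jU_jV_j$ be a possibly rectangular or singular matrix over one of the same fields. Its rank over $K(\theta)$, and an integer point attaining that rank, can be found in deterministic polynomial time.

*Proof.* Maintain a point $a$ and a square submatrix that is nonsingular at $a$, starting from $a=0$ and the empty submatrix. Consider each submatrix $M'$ obtained by appending one row and one column. If $M'(a)$ is nonsingular, continue with $M'$.

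Otherwise put $M''=M'+ee^\top$, where $e$ is the last unit vector. Then $M''(a)$ is nonsingular, and

$$\det M'=\det M''\cdot\bigl(1-e^\top(M'')^{-1}e\bigr).$$

Apply Algorithm 1 to the last factor, padding $e$ and $e^\top$ with zeros to form $U_0$ and $V_0$. It either shows that $\det M'\equiv0$ or finds a point at which $M'$ is nonsingular. In the latter case, continue with $M'$ and that point.

When all bordering minors vanish identically, the order of the current submatrix is the rank. There are polynomially many calls, and all coordinates stay polynomially bounded. $\square$

### D. Algorithm for Problem (7)

**Lemma 6.** Fix $r$. For a regular system satisfying (3) and (4) and a rational matrix $B$, the number $\mu(B)$ can be computed in deterministic polynomial time.

*Proof.* Lemma 5 over $K_0(s)$ gives an integer point $a$ with $\Delta(s,a)\ne0$.

*Fixed eigenvalues.* Every fixed eigenvalue is a root of $\Delta(s,a)$. Factor this polynomial in $\mathbb Q[\lambda,s]$. For each irreducible factor $\pi$ that involves $s$, apply Lemma 5 to $[P\mid B]$ over $K_0[s]/(\pi)$. This gives the rank of $[P(z)\mid B]$ at the roots $z$ of $\pi$. Each such root is either a fixed eigenvalue or a point of rank $n$. The largest deficiency found is therefore $\mu_{\rm fix}(B)$.

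*Moving eigenvalues.* Fix $j$. The matrix $V_jP^{-1}B$ has $r$ rows and polynomially many minors, each of which can be tested by Lemma 4. We can thus choose a submatrix $B'$ of at most $r$ columns of $B$ such that $V_jP^{-1}B'$ and $V_jP^{-1}B$ have the same column space over $L$. Replacing $B$ by $B'$ in (9) does not change $\chi^B_{j,\ell}$. Put

$$Y=[U_j\mid B'],\qquad Z=V_jP^{-1}Y.$$

The matrix $Z$ has at most $2r^2$ entries.

Compute $\chi^B_{j,\ell}$ by Euclid's algorithm in $L[t]$, keeping each coefficient as a formal quotient of integer polynomials in the entries of $Z$. Then apply $\partial_s$ to the coefficients of the result and test them for zero. The number of arithmetic operations and branchings is bounded in terms of $r$. Each zero test therefore concerns an integer polynomial in the entries of $Z$ and $\partial_sZ$, taken from a finite list that depends only on $r$.

To perform these tests, write

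$$\widehat S=\begin{bmatrix}S&\partial_sS\\0&S\end{bmatrix}$$

for any matrix $S$ over $L$. This operation respects sums, products and inverses. Hence

$$\widehat Z=\widehat V_j\widehat P^{-1}\widehat Y,\qquad \widehat P=\widehat P_0+\sum_{k=1}^p\theta_k\widehat U_k\widehat V_k.$$

After padding with zeros, each test is an instance of (12) over $K_0(s)$, with $4r$ in place of $r$. The point $a$ is a valid starting point, since $\det\widehat P=\Delta^2$. Lemma 4 performs all the tests, and Lemma 2 gives $\mu_{\rm mov}(B)$. $\square$

**Algorithm 2** (Problem (7))

1. Compute the representation (5).
2. Compute $\mu(B_{\mathcal F})$. If it is positive, report infeasibility and stop.
3. Compute $n_D=\mu(\emptyset)$.
4. For $\beta=1,\dots,n^4+1$, form $B=B_{\mathcal F}C(\beta)$ as in Lemma 3. Output the first $B$ with $\mu(B)=0$.

**Theorem 4.** Fix $r$. For every regular system (1) with rational data satisfying (3) and (4), and every set $\mathcal F$, Algorithm 2 decides whether Problem (7) is feasible. If it is, the algorithm outputs the optimal value and an optimal integer matrix $B$. It is deterministic and runs in time polynomial in the input length.

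*Proof.* Step 2 is correct by the proof of Theorem 1, and Step 3 by Theorem 2. By Lemma 3, Step 4 finds a matrix with $n_D$ columns. This matrix is feasible by Lemma 1, and hence optimal. Each candidate has entries of $O(n^2\log(n+1))$ bits. The algorithm evaluates $\mu$ at most $n^4+3$ times, and each evaluation takes polynomial time by Lemma 6. $\square$

Removing (4) altogether would require a solution of Edmonds' problem, that is, deterministic identity testing for arbitrary symbolic determinants; see [22]. Indeed, let $M(\theta)$ be any affine $k\times k$ matrix, and take

$$F=I_{2k},\qquad A=\begin{bmatrix}0&M(\theta)\\0&0\end{bmatrix},\qquad\mathcal F=\{1,\dots,k\}.$$

The forbidden rows of $P(z)$ are $[-zI_k\mid M(\theta)]$. Thus Problem (7) is feasible exactly when $\det M\not\equiv0$.

## V. CONCLUSION

MCP0 with forbidden equations remains solvable in deterministic polynomial time for regular descriptor systems with arbitrary rational constants and shared parameters, provided that (4) holds for a fixed $r$. In the optimal value, the matching deficiency of [4] becomes the largest rank deficiency at a fixed eigenvalue, and the constant 1 becomes an integer between 0 and $r$.

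The gain is in generality rather than speed. The constant $c$ in Theorem 3 comes from a compactness argument, so we have no explicit exponent for the running time. For independent entries, matching algorithms remain far faster. Two questions remain: to find a small explicit value of $c$, and to compute the number of uncontrollable modes when the problem is infeasible.

## REFERENCES

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[2] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[3] S. Terasaki and K. Sato, "Minimal controllability problems on linear structural descriptor systems," arXiv:2011.04159.

[4] S. Terasaki and K. Sato, "Minimal controllability problem on linear structural descriptor systems with forbidden nodes," arXiv:2112.07124.

[5] J.-P. Corfmat and A. S. Morse, "Structurally controllable and structurally canonical systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

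[6] F. Liu and A. S. Morse, "A graphical characterization of structurally controllable linear systems with dependent parameters," arXiv:1707.08243.

[7] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[8] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Input selection for performance and controllability of structured linear descriptor systems," arXiv:1412.3868.

[9] Y. Zhang and T. Zhou, "Structural controllability of a networked dynamic system with LFT parameterized subsystems," arXiv:1806.03479.

[10] J. Li, X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, "Structural target controllability of undirected networks," arXiv:1809.06773.

[11] Y. Zhang, W. Xu, Y. Feng, K. Huang, and K. You, "Weak and strong data informativity with structural priors for system analysis," arXiv:2610.38459.

[12] Y. Zhang and T. Zhou, "Input matrix construction and approximation using a graphic approach," arXiv:1806.03475.

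[13] E. Kaltofen, "Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization," *SIAM J. Comput.*, vol. 14, 1985.

[14] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, vol. 28, 2008.

[15] J. F. Geelen, "Maximum rank matrix completion," *Linear Algebra Appl.*, vol. 288, 1999.

[16] A. Shpilka and I. Volkovich, "Read-once polynomial identity testing," *Comput. Complexity*, vol. 24, 2015.

[17] C. J. Hillar and S. Sullivant, "Finite Gröbner bases in infinite dimensional polynomial rings and applications," *Adv. Math.*, vol. 229, 2012.

[18] M. Agrawal, C. Saha, and N. Saxena, "Quasi-polynomial hitting-set for set-depth-Δ formulas," in *Proc. STOC*, 2013.

[19] M. A. Forbes, S. Ghosh, and N. Saxena, "Towards blackbox identity testing of log-variate circuits," in *Proc. ICALP*, 2018.

[20] A. Aravind, A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and C. Saha, "Learning read-once determinants and the principal minor assignment problem," arXiv:2603.04255.

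[21] G. Ivanyos, M. Karpinski, and N. Saxena, "Deterministic polynomial time algorithms for matrix completion problems," *SIAM J. Comput.*, vol. 39, 2010.

[22] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Comput. Complexity*, vol. 13, 2004.
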